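# HOW PREDICTABLE ARE MINI-BATCH GRADIENTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic optimizers rest on the hypothesis that the next mini-batch gradient can be guessed. We determine the worst-case accuracy of the best guess, up to logarithmic factors, for stochastic gradient descent with a constant step size $\eta$. There are $n$ mini-batch losses, possibly nonconvex, whose gradients have bounded derivatives of orders $0,\dots,p$. Batches are sampled with replacement and announced one at a time. The learner guesses every gradient, moves by its guesses, and may evaluate only one gradient per $s$ steps on average. For $s$ above a constant and at least $1/\eta$ steps, the optimal dimension-free error is

$$\max_{0\le K<p}\ \min\{1,\eta s n^{K+1}\}^{p-K}\prod_{j=1}^{K}\min\{1,\eta\sqrt{sn^j}\}.$$

A deterministic predictor, NESTED-EXTRAPOLATION, attains this error. In sufficiently high dimension, no randomized learner improves on it by more than logarithmic factors.

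## 1 INTRODUCTION

OPTIMISTIC ONLINE LEARNING (Chiang et al. (2012); Rakhlin & Sridharan (2013)) turns a good guess $m_t$ of the gradient $g_t$ into small regret. The paper *Optimistic Acceleration for Optimization* (Anonymous; see also Wang et al. (2019)) brings this idea to the training of neural nets. It obtains $m_t$ by extrapolating recent mini-batch gradients, and its bound is useful when $\|g_t-m_t\|$ is small. It does not bound that quantity, and it leaves better prediction as future work.

We ask how small the quantity can be made. A guess saves work only if it is cheaper than the gradient, so we allow $T/s$ gradient evaluations for $T$ steps. Define

$$u_j=\min\{1,\eta sn^j\},\qquad v_j=\min\{1,\eta\sqrt{sn^j}\},\qquad \mathcal E_p=\max_{0\le K<p}v_1\cdots v_K\,u_{K+1}^{\,p-K}.\tag{1}$$

Over $sn^j$ steps, $u_j$ is the scale of the drift of the iterate, and $v_j$ is the scale of its random fluctuation. We prove that the optimal error is $\mathcal E_p$, up to powers of $\log(nT)$. This has three implications.

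- **A threshold.** Nontrivial prediction becomes possible when $\eta sn$ falls below one.
- **A product law.** For very smooth losses, every time scale $sn^j$ shorter than $1/\eta$ multiplies the error by $v_j$.
- **Saturation.** With one batch, enough smoothness makes the error any power of $\eta s$. With polynomially many batches, smoothness eventually stops improving the exponent.

The results concern constant-step SGD without momentum or adaptive scaling. They count oracle calls in exact arithmetic. The lower bound uses high dimension, a large enough constant $s$, and batches that are not known in advance.

## 2 PRELIMINARIES

### 2.1 BRIEF REVIEW OF GRADIENT PREDICTION

The source paper forms its guess with the extrapolation method of Scieur et al. (2016). Other works forecast weights (Sinha et al. (2017); Knyazev et al. (2024); McEntire (2026)) or use predicted gradients as control variates (Ciosek et al. (2025)).

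A guess fixed before the batch is drawn has mean squared error at least the variance of the mini-batch gradient. For linear losses with orthonormal gradients, this variance is $1-1/n$. A worst-case guarantee therefore requires the index of the batch, and we give it to the learner.

### 2.2 THE PREDICTION PROBLEM

For a map $\phi$, let $\|\phi\|_{C^r}=\max_{0\le j\le r}\sup_w\|D^j\phi(w)\|$, with Euclidean operator norms. Fix an integer $p\ge1$. The class $\mathcal F_p$ consists of losses $f_1,\dots,f_n\in C^{p+1}(\mathbb R^d)$ whose gradients $G_i=\nabla f_i$ satisfy $\|G_i\|_{C^p}\le1$.

The learner starts at $w_0=0$. Each round $t=0,\dots,T-1$ has three steps.

1. An independent uniform index $i_t\in[n]$ is announced.
2. The learner may query $(f_i(w),G_i(w))$ at any pairs $(i,w)$.
3. It outputs a guess $m_t$ of $g_t:=G_{i_t}(w_t)$, and moves to $w_{t+1}=w_t-\eta m_t$.

At most $T/s$ queries are allowed in total. The error is $\mathbb E\max_{t<T}\|g_t-m_t\|$.

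Throughout, $0<\eta\le1$, $s\ge1$, $T\ge1/\eta$ and $\Lambda=\log(3nT)$. Positive constants $c,C$ depend only on $p$ and may change from line to line.

We use two standard inequalities for Hilbert-valued martingale differences $Y_l$ (Pinelis (1994)). For $q\ge2$,

$$\Big\|\sum Y_l\Big\|_{L^q}\le C\sqrt q\Big(\sum\|Y_l\|_{L^q}^2\Big)^{1/2},\qquad \mathbb P\Big(\Big\|\sum Y_l\Big\|\ge\rho\Big)\le2\exp\Big(-\frac{\rho^2}{2\sum\|Y_l\|_{L^\infty}^2}\Big).\tag{2}$$

## 3 NESTED-EXTRAPOLATION

The predictor stores the gradients, their rates of change, the rates of change of those, and so on. Put $G_0=\frac1n\sum_{i=1}^nG_i$, and define the *letters*

$$\bar N\phi=-D\phi[G_0],\qquad N_{i,1}\phi=-D\phi[G_i-G_0],\qquad N_{i,j}\phi=\frac{(-1)^j}{j!}D^j\phi[G_i,\dots,G_i]\quad(j\ge2).$$

The letter $\bar N$ has weight $1$, and $N_{i,j}$ has weight $j$. Note that $\sum_iN_{i,1}=0$.

An *entry* is a formal expression $WG_i$, where $i\in[n]$ and $W$ is a word in these letters of total weight less than $p$. Its *depth* is $p$ minus that weight. Its *level* is the number of its letters other than $\bar N$. By the product rule, an entry $\phi$ of depth $r$ has $\|\phi\|_{C^r}\le C$.

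Entries of higher level are more numerous, so they are refreshed less often.

**Algorithm 1** NESTED-EXTRAPOLATION

1. Required: an integer $S\ge1$. Set $h_j=Sn^j$.
2. Call level $k$ *stored* if $\eta h_{k+1}\le1$. Every entry of any other level has estimate $0$ at all times.
3. For $t=0,\dots,T-1$:
   - For each stored level $k$ with $h_{k+1}\mid t$, recompute the estimate $[\phi]_t\approx\phi(w_t)$ of each of its entries.
   - Output $m_t=[G_{i_t}]_t$.
   - For each stored entry of depth $1$, set $[\phi]_{t+1}=[\phi]_t$.
   - For each stored entry of depth $r\ge2$, set
$$[\phi]_{t+1}=[\phi]_t+\eta[\bar N\phi]_t+\sum_{j=1}^{r-1}\eta^j[N_{i_t,j}\phi]_t.$$

### 3.1 THEORETICAL ANALYSIS OF NESTED-EXTRAPOLATION

The first lemma shows that gradient queries suffice for a refresh.

**Lemma 1.** *The entries of level $k$ at a given point can be computed to accuracy $\eta^p$ with $Cn^{k+1}$ queries. This can be done so that all relations $\sum_i[WN_{i,1}\phi]_t=0$ hold throughout Algorithm 1.*

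Fix $q\ge2$. Let $e_{k,r}$ be the maximum of $\|\phi(w_t)-[\phi]_t\|_{L^q}$ over $t<T$ and over entries of level $k$ and depth $r$. Set it to zero if there is no such entry.

**Lemma 2.** *If level $k$ is stored and $h=h_{k+1}$, then*

$$e_{k,r}\le C\Big(\eta h\,e_{k,r-1}+\sqrt q\,\eta\sqrt h\,e_{k+1,r-1}+\sum_{j=2}^{r-1}\eta^jh\,e_{k+1,r-j}+(\eta h)^r+\eta h\,e_{0,p}\Big).\tag{3}$$

Both lemmas are proved in Appendix A. Solving the recursion, in Appendix B, gives the upper bound.

**Theorem 1.** *For every $q\ge2$, there is a deterministic learner with at most $T/s$ queries such that, in every dimension and on all of $\mathcal F_p$,*

$$\max_{t<T}\|g_t-m_t\|_{L^q}\le Cq^{p^2/2}\,\mathcal E_p.$$

*It is Algorithm 1 with $S=\lceil Cs\rceil$, unless the zero guess already meets the bound. Taking $q=\max\{2,\log T\}$ gives $\mathbb E\max_t\|g_t-m_t\|\le C\Lambda^{p^2/2}\mathcal E_p$.*

### 3.2 A MATCHING LOWER BOUND

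**Theorem 2.** *There is a constant $s_p$ with the following property. For all $n,\eta,T$ as above and all $s\ge s_p$, there is a dimension $d$ in which every randomized learner with at most $T/s$ queries has*

$$\mathbb E\max_{t<T}\|g_t-m_t\|\ge c\,\Lambda^{-C}\mathcal E_p$$

*on some infinitely differentiable instance in $\mathcal F_p$.*

The proof is in Appendices C–E. Some batches drive $K$ random walks inside the parameter vector. The gradients of other batches contain the tensor product of features of these walks, under unknown rotations. A query reveals a rotation on at most two new directions, so the learner must track the tensor product with a slowly growing subspace. We remove the tensor factors one at a time. Each removal contributes a factor $v_k$ and slows the effective growth of the subspace by a factor of about $n$.

### 3.3 COMPARISON WITH EARLIER PREDICTORS

For $p=1$, Algorithm 1 reuses an old gradient of the same batch, as SAG (Le Roux et al. (2012)) and LAG (Chen et al. (2018)) do. Theorem 2 shows that this is optimal up to logarithms when only the gradient is Lipschitz.

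Gower et al. (2018) correct old gradients with Hessians. With exact Hessians at the anchor, Taylor's theorem gives error $O(u_1^2)$. Here $\mathcal E_2=\max\{u_1^2,v_1u_2\}$, which for small $\eta$ and $n>s$ is larger by $\sqrt{n/s}$. Up to logarithms, that loss is unavoidable with gradient queries.

The entries are terms of a stochastic Taylor expansion (Kloeden & Platen (1992)). Refreshing expensive terms less often is the principle behind sparse grids (Smolyak (1963)) and multilevel methods (Giles (2008)). Nested anchors appear in the variance reduction method of Zhou et al. (2018). In Algorithm 1, the distances to the successive anchors multiply.

The lower bound uses the hidden-rotation method (Nemirovski & Yudin (1983); see Dereziński et al. (2026) for a recent conditional Haar form). It also uses the determinant comparison behind rarely switching bandit algorithms (Abbasi-Yadkori et al. (2011)). We know of no earlier statement of the law (1).

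## 4 CONSEQUENCES

**Corollary 1.** *Fix $a>0$ and $0<b<1$, with $(1-b)/a$ not an integer. Let $n=\lceil\eta^{-a}\rceil$, $s=\eta^{-b}$ and $1/\eta\le T\le\eta^{-O(1)}$. For every sufficiently large fixed $p$, the optimal dimension-free error is $\eta^{\gamma+o(1)}$ as $\eta\to0$, where*

$$\gamma=\sum_{j\ge1:\ b+aj<1}\Big(1-\frac{b+aj}{2}\Big).$$

*Proof.* Let $K_*$ be the number of terms in the sum. The term $K=K_*$ of (1) has order $\eta^\gamma$, and later terms are no larger. For $K<K_*$, the factor $u_{K+1}$ has the order of a positive power of $\eta$, so that term is negligible for large $p$. Apply Theorems 1 and 2. ∎

For example, allow one gradient evaluation per epoch, so $s=n$. Let $\eta=n^{-9/2}$, and let $T\ge1/\eta$ be polynomial in $n$. Up to logarithms, the optimal errors are as follows.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| error | $n^{-2.5}$ | $n^{-5}$ | $n^{-6.5}$ | $n^{-7.5}$ | $n^{-8}$ | $n^{-8.5}$ | $n^{-9}$ |

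Accurate guesses also control the distance to exact SGD on the same batches. An SGD step is $(1+\eta)$-Lipschitz, so after $t$ steps the distance is at most $(e^{\eta t}-1)\max_l\|g_l-m_l\|$. If every $f_i$ is convex, the step is nonexpansive and the factor improves to $\eta t$.

## 5 EXTENSIONS AND FUTURE WORK

We do not know the corresponding law for AMSGRAD, for random reshuffling, or for a batch order announced in advance. Our hard instance decreases its loss at a steady rate, so a bound on the total decrease might permit better prediction over long runs. Finally, Algorithm 1 stores on the order of $n^{k+1}$ vectors at level $k$. The optimal error under a memory constraint is open.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

Anonymous. Optimistic acceleration for optimization. Manuscript under double-blind review.

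T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

C.-K. Chiang et al. Online optimization with gradual variations. *COLT*, 2012.

K. Ciosek, N. Felicioni, J. Elenter, E. Imani. Gradient prediction with control variates under discounted compute. arXiv:2511.05187, 2025.

M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

R. Gower, N. Le Roux, F. Bach. Tracking the gradients using the Hessian. *AISTATS*, 2018.

P. Kloeden, E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

B. Knyazev et al. Accelerating training with neuron interaction and nowcasting networks. arXiv:2409.04434, 2024.

N. Le Roux, M. Schmidt, F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NIPS*, 2012.

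J. McEntire. Leap+Verify: Regime-adaptive speculative weight prediction for accelerating neural network training. arXiv:2602.19580, 2026.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

D. Scieur, A. d'Aspremont, F. Bach. Regularized nonlinear acceleration. *NIPS*, 2016.

A. Sinha et al. Introspection: Accelerating neural network training by learning weight evolution. arXiv:1704.04959, 2017.

S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 1963.

J.-K. Wang, X. Li, B. Karimi, P. Li. An optimistic acceleration of AMSGrad for nonconvex optimization. arXiv:1903.01435, 2019.

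D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* For $0\le i\le n$, let $P_{i,z}(w)=w-zG_i(w)$. Let $O_{i,j}\phi(w)$ be the Taylor coefficient of $z^j$ in $\phi(P_{i,z}(w))$. Then

$$\bar N=O_{0,1},\qquad N_{i,1}=O_{i,1}-\frac1n\sum_{i'=1}^nO_{i',1},\qquad N_{i,j}=O_{i,j}\quad(j\ge2).$$

The vector $O_{i_1,j_1}\cdots O_{i_l,j_l}G_i(w)$ is the coefficient of $z_1^{j_1}\cdots z_l^{j_l}$ in

$$G_i\circ P_{i_l,z_l}\circ\cdots\circ P_{i_1,z_1}(w).$$

On $[0,1]^l$, this function of $z$ has derivatives bounded by $C$ up to order $p$. The coefficient has total order less than $p$. Forward differences on at most $C$ points therefore give it to any desired accuracy, by taking the mesh small enough.

There are at most $Cn^k$ words of level $k$. Each involves at most $C$ intermediate and final points. Querying all $n$ gradients at these points costs $Cn^{k+1}$, and also supplies $G_0$.

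Now subtract the average over the index of each letter $N_{i,1}$. This multiplies the error by at most $2^p$ and makes the stated relations exact. The entries in one relation share a level and a depth, so they are refreshed together. The update preserves the relations, because it adds multiples of the relations for longer words. ∎

*Proof of Lemma 2.* We have $w_{t+1}=w_t-\eta g_t+\eta(g_t-m_t)$. For an entry $\phi$ of depth $r$, Taylor's theorem gives

$$\phi(w_{t+1})-\phi(w_t)=\eta\bar N\phi(w_t)+\sum_{j=1}^{r-1}\eta^jN_{i_t,j}\phi(w_t)+O\big(\eta^r+\eta\|g_t-m_t\|\big).$$

For $r=1$, only the remainder is kept. Subtract the update of Algorithm 1, and sum over the fewer than $h$ rounds since the last refresh.

The index $i_t$ is independent of $w_t$ and of the estimates at time $t$. Hence $\|g_t-m_t\|_{L^q}\le e_{0,p}$, and the error of $N_{i_t,j}\phi$ has $L^q$ norm at most $e_{k+1,r-j}$. By Lemma 1, the errors with $j=1$ are martingale differences, and we bound their sum by (2). We bound all other sums by the triangle inequality. The refresh error $\eta^p$ and the accumulated remainder $h\eta^r$ are both at most $(\eta h)^r$. ∎

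## B PROOF OF THEOREM 1

A stored level $k$ has $h_{k+1}\le1/\eta\le T$, so it is refreshed at most $2T/h_{k+1}$ times. By Lemma 1, the total cost is at most $CT/S$. This is at most $T/s$ for a suitable $S=\lceil Cs\rceil$.

In the rest of this proof, define $u_j,v_j$ with $S$ in place of $s$. This changes $\mathcal E_p$ by at most a constant factor. For $r\ge1$, put

$$B_{k,r}=\max_{0\le K<r}v_{k+1}\cdots v_{k+K}\,u_{k+K+1}^{\,r-K}.$$

Thus $B_{0,p}=\mathcal E_p$ and $B_{k,r}\ge u_{k+1}^r$. Since $u_j$ is nondecreasing, for $r\ge2$ we have

$$u_{k+1}B_{k,r-1}\le B_{k,r},\qquad v_{k+1}B_{k+1,r-1}\le B_{k,r}.\tag{4}$$

For a stored level and $2\le j<r$, we have $\eta^jh_{k+1}\le v_{k+1}u_{k+2}^{j-1}$. Repeated use of (4) gives

$$\eta^jh_{k+1}B_{k+1,r-j}\le B_{k,r}.\tag{5}$$

We claim that

$$e_{k,r}\le Cq^{(r-1)/2}\big(B_{k,r}+u_{k+1}e_{0,p}\big).$$

If level $k$ is not stored, then $e_{k,r}\le C$ and $B_{k,r}=1$, so the claim holds. Otherwise it follows by induction on $r$ from (3), (4) and (5). For the terms containing $e_{0,p}$, use that $\eta\sqrt h$ and $\eta^jh$ are at most $u_{k+1}\le1$.

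In particular, $e_{0,p}\le C_1q^{(p-1)/2}(\mathcal E_p+u_1e_{0,p})$ for a constant $C_1$. The quantity $e_{0,p}$ is finite, because there are finitely many index sequences.

If $C_1q^{(p-1)/2}u_1\le1/2$, we absorb the last term and obtain the theorem. Otherwise, the zero guess has error at most

$$1\le(2C_1q^{(p-1)/2}u_1)^p\le Cq^{p^2/2}\mathcal E_p.$$

Finally, $\mathbb E\max_t\|g_t-m_t\|\le T^{1/q}\max_t\|g_t-m_t\|_{L^q}$. ∎

## C THE HARD INSTANCE

We use constants chosen in the following order. Lemma 3 supplies $\kappa$ and $\pi_0$. Then $\beta\le1/4$ is taken small, $s_p$ and $n_0$ large, and $\alpha_0$ small. All depend only on $p$.

**Choice of $K$.** If $n<n_0\Lambda$, take $K=0$. This loses only a factor $C\Lambda^{p^2}$, because $v_j\le u_j\le n^{j-1}u_1$. Otherwise, let $K$ be the smallest maximizer in (1).

If $K\ge1$, then $\eta sn^K\le1$. Indeed, $u_K=1$ would make term $K-1$ at least as large as term $K$.

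**Scales.** Let $c_0\le1/2$ be the normalizing constant specified below, and set

$$\theta=c_0\eta,\qquad\nu=\Big\lfloor\frac n{2K+1}\Big\rfloor,\qquad L_1=\lfloor\beta s\nu\rfloor.$$

If $K\ge1$, also set $\mu=\lfloor(\nu-1)/\Lambda\rfloor\ge2$ and $L_k=L_1\mu^{k-1}$. Define

$$M=\min\{L_{K+1},\lfloor1/\eta\rfloor\},\quad\ell=2\theta M,\quad\sigma=\prod_{k=1}^K\theta\sqrt{L_k},\quad\alpha=\alpha_0\Lambda^{-K/2},\quad a=\alpha\ell^{p-K}.$$

We have $\ell\le1$ and $\nu/n\ge1/(4K+2)$. We take $s_p$ large enough that $s\ge1/\beta$ and $L_1\ge(4K+2)\nu$. If $K\ge1$, then $L_K\le M/2$, because $\mu\ge2$ and $L_K\le\beta/\eta$.

The definitions give $\ell\ge c\Lambda^{-K}u_{K+1}$ and $\theta\sqrt{L_k}\ge c\Lambda^{-K}v_k$. Hence

$$a\sigma\ge c\Lambda^{-C}\mathcal E_p.\tag{6}$$

**Features.** For $z\in\mathbb R^\nu$, let

$$\gamma(z)=e^{-\|z\|^2/2}\big(z^{\otimes l}/\sqrt{l!}\big)_{l\ge0}\ \in\ \mathcal H:=\bigoplus_{l\ge0}(\mathbb R^\nu)^{\otimes l}.$$

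Then $\langle\gamma(z),\gamma(z')\rangle=e^{-\|z-z'\|^2/2}$. Differentiating this identity shows that each derivative of $\gamma$ is bounded independently of $\nu$, that $D\gamma(z)$ is an isometry, and that

$$D\gamma(z_0)^\top\gamma(z)=(z-z_0)e^{-\|z-z_0\|^2/2}.\tag{7}$$

For $x=(x^1,\dots,x^K)\in(\mathbb R^\nu)^K$, put

$$\Gamma(z)=\ell\big(\gamma(z/\ell)-\gamma(0)\big),\qquad\Phi_\infty(x)=\Gamma(x^1)\otimes\cdots\otimes\Gamma(x^K).$$

The map $\Gamma$ is $1$-Lipschitz and satisfies $\|\Gamma(z)\|\le\min\{\|z\|,2\ell\}$.

Define $\Phi$ by projecting each factor onto finitely many tensor degrees. Keep enough degrees that $\|\Phi-\Phi_\infty\|\le\alpha_0\sigma$ whenever all $\|x^k\|\le1$. The projection preserves all the upper bounds above. Let $\mathcal Y\subset\mathcal H^{\otimes K}$ be the resulting finite-dimensional space. For $K=0$, we have $\mathcal Y=\mathbb R$ and $\Phi=\Phi_\infty=\sigma=1$.

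**Losses.** The parameter is $w=(\tau,x,y)$. Here $\tau\in\mathbb R$, and $y$ has components $y_{b,j}\in\mathcal Y$ for $0\le b\le T$ and $j\in[\nu]$. Let $U_{b,j}$ be independent Haar orthogonal maps of $\mathcal Y$. Fix three smooth functions:

- $H$ is radial, compactly supported, and equal to $\|z\|^2/2$ on the unit ball.
- $\chi$ is radial, compactly supported, and equal to $1$ on the unit ball.
- $\varphi:\mathbb R\to[0,1]$ is supported in $(-1,3)$ and equal to $1$ on $[0,2]$.

The radial profiles do not depend on the dimension.

Name $\nu$ of the batches $j\in[\nu]$, and call them *read-out batches*. For each $k\in[K]$, name $2\nu$ further batches $(k,j,\pm)$, and call them *group $k$*. Set

$$F_i(w)=-\tau+\sum_{k=1}^KH(x^k)+H(y)+R_i(w),$$

where

$$R_{(k,j,\pm)}=\mp\tfrac12x_j^k,\qquad R_j=a\,\chi(y/\ell)\sum_b\varphi(\tau/\ell-b)\,\langle y_{b,j},U_{b,j}\Phi(x)\rangle.$$

For any remaining batch, $R_i=0$.

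The function $R_j$ equals $\alpha\ell^{p+1}\tilde R_j(w/\ell)$, where $\tilde R_j$ has derivatives bounded by $C$ up to order $p+1$. This holds because the cutoff bounds $y$ and at most four terms of the sum are active at any point. Since $\alpha,\ell\le1$, the losses $f_i=c_0F_i$ belong to $\mathcal F_p$ for some $c_0$ depending only on $p$.

With $\xi_t=(m_t-g_t)/c_0$, the learner's iterates satisfy

$$w_{t+1}=w_t-\theta\big(\nabla F_{i_t}(w_t)+\xi_t\big).\tag{8}$$

**Reference walks.** Let $X_0^k=0$, and

$$X^k_{t+1}=(1-\theta)X_t^k+\begin{cases}\pm\theta e_j/2&\text{if }i_t=(k,j,\pm),\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal P_t$ be the $\sigma$-field generated by the rotations, the learner's random seed, and $i_0,\dots,i_{t-1}$.

## D TWO LEMMAS FOR THEOREM 2

A *window* is a set $\{t_0,\dots,t_0+M-1\}$. Its *second half* consists of the times with $t-t_0\ge\lfloor M/2\rfloor$.

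**Lemma 3.** *Fix a window. Let $V_t$ be increasing, $\mathcal P_t$-measurable subspaces of $\mathcal Y$ on this window, with dimensions bounded by a random variable $D$. For an independent uniform time $t$ in the second half,*

$$\mathbb P\big(\operatorname{dist}(\Phi_\infty(X_t),V_t)\ge2\kappa\sigma\big)\ge\pi_0-C_2\,\mathbb E\min\{1,DL_1/M\}.$$

*The constants $\kappa\in(0,1/2]$, $\pi_0>0$ and $C_2$ depend only on $p$, and not on $\beta$.*

*Proof.* If $K=0$, the distance is $1$ unless $D\ge1$. Since $M\le L_1$, the claim follows. Assume now that $K\ge1$, and put $\nu'=\nu-1$.

*Step 1: reduction to a product of walks.* Choose a $\mathcal P_{t_0}$-measurable isometry $O_k:\mathbb R^{\nu'}\to\mathbb R^\nu$ whose range is orthogonal to $X^k_{t_0}$. Define

$$J=\bigotimes_kO_k^\top D\gamma(X_{t_0}^k/\ell)^\top,\qquad Z_t^k=O_k^\top X_t^k,\qquad Z_t=\bigotimes_kZ_t^k.$$

The map $J$ is a contraction. By (7),

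$$J\Phi_\infty(X_t)=\omega_tZ_t,\qquad\omega_t=\exp\Big(-\frac{\|X_t-X_{t_0}\|^2}{2\ell^2}\Big).\tag{9}$$

*Step 2: partial traces.* Let $\lambda=\nu^{-K^2-1}$. Let $A_t^1$ be the operator equal to $\lambda I$ on $JV_t$ and to $I$ on its orthogonal complement.

Given $A^k_t$ on tensor factors $k,\dots,K$, view it as a $\nu'\times\nu'$ block matrix indexed by factor $k$. Let $A_t^{k+1}$ be the average of its diagonal blocks. Thus $A_t^{K+1}$ is a scalar. All these operators are positive definite, at most $I$, and decreasing in $t$.

The potentials $\psi_t^k=-\log\det A_t^k$ are therefore nonnegative and nondecreasing. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Together with concavity of $\log\det$, this gives $\psi^{k+1}_t\le\psi^k_t/\nu'$. So for $2\le k\le K+1$,

$$\psi_t^k\le\frac{CD\Lambda}{(\nu')^{k-1}}\le\frac{CDL_1}{L_k}.\tag{10}$$

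Call $t$ *stable* if

$$V_t=V_{t-L_1},\qquad\psi_t^k-\psi_{t-L_k}^k\le1\quad(2\le k\le K),\qquad\psi_t^{K+1}\le1.$$

The first condition fails at no more than $DL_1$ times. For the second, telescoping and (10) give $\sum_t(\psi_t^k-\psi^k_{t-L_k})\le CDL_1$. For the third, (10) and $M\le L_{K+1}$ give $\psi_t^{K+1}\le CDL_1/M$. On every path, the fraction of unstable times is thus at most $C\min\{1,DL_1/M\}$.

At a stable time,

$$A^k_t\succeq e^{-1}A^k_{t-L_k}\qquad(1\le k\le K).\tag{11}$$

Indeed, the eigenvalues of $A_t^k$ relative to $A^k_{t-L_k}$ are at most $1$, and their product is at least $e^{-1}$.

*Step 3: anti-concentration.* Let $B$ be a positive semidefinite quadratic form on $\mathbb R^\nu$. Let

$$Y=\sum_{l=1}^mc_l\epsilon_le_{j_l},\qquad m\ge\nu,\quad c_l\in[1/2,1],$$

with independent uniform signs $\epsilon_l$ and coordinates $j_l$. We claim that, for every fixed $z$,

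$$\mathbb P\Big(B(z+Y)\ge\frac{m\operatorname{tr}B}{8\nu}\Big)\ge\frac1{56}.\tag{12}$$

We may assume $B\ne0$. Put $\bar B=\mathbb EB(Y)=\sum_lc_l^2\operatorname{tr}B/\nu$, so that $\bar B\ge m\operatorname{tr}B/(4\nu)$. Expanding the square gives

$$\mathbb EB(Y)^2\le3\bar B^2+\sum_lc_l^4\frac{(\operatorname{tr}B)^2}{\nu}\le3\bar B^2+\bar B\operatorname{tr}B\le7\bar B^2.$$

The Paley–Zygmund inequality yields $\mathbb P(B(Y)\ge\bar B/2)\ge1/28$. Since $Y$ is symmetric and $\max_\pm B(z\pm Y)\ge B(Y)$, (12) follows.

*Step 4: removing the factors.* Fix $t$. Write $Q^k_l$ for the quadratic form of $A_l^k$ evaluated at $Z_t^k\otimes\cdots\otimes Z_t^K$, with $Q_l^{K+1}=A_l^{K+1}$.

Condition on the group of each index before time $t$. The number of group-$k$ rounds in $[t-L_k,t)$ is binomial with mean at least $L_k/(2K+1)$. As $\nu$ is large, with probability at least $1/2$ every such count is at least $L_k/(4K+2)\ge\nu$. Assume this event.

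Condition further on $\mathcal P_{t-L_k}$ and on all indices in groups $k+1,\dots,K$. This fixes the form

$$B(z)=\big\langle\zeta,A^k_{t-L_k}\zeta\big\rangle,\qquad\zeta=O_k^\top z\otimes Z_t^{k+1}\otimes\cdots\otimes Z_t^K,$$

whose trace is $\nu'Q^{k+1}_{t-L_k}$. The recent group-$k$ signs and coordinates remain independent and uniform. Their damping weights lie in $[1/2,1]$, because $\theta M\le1/2$. So $X_t^k$ is a fixed vector plus $\theta Y/2$, with $Y$ as in Step 3. By (12), the event

$$Q^k_{t-L_k}\ge c\,\theta^2L_k\,Q^{k+1}_{t-L_k}\tag{13}$$

has conditional probability at least $1/56$.

The events (13) for $k+1,\dots,K$ are determined by this conditioning. Hence all $K$ events hold with probability at least $2\pi_0$, where $\pi_0=56^{-p}/4$.

Suppose they hold and $t$ is stable. Combining (11), (13) and $Q^{k+1}_{t-L_k}\ge Q_t^{k+1}$ gives $Q_t^k\ge c\theta^2L_kQ_t^{k+1}$ for every $k$. Since $Q_t^{K+1}\ge e^{-1}$, we obtain $Q_t^1\ge c\sigma^2$.

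*Step 5: conclusion.* We have $\mathbb E\|X_{t_0}^k\|^2\le\theta/4$, and so

$$\mathbb E\|X_t^k-X_{t_0}^k\|^2\le(\theta M)^2\theta/4+\theta^2M/4\le\theta^2M.$$

Outside an event of probability $\pi_0$, it follows that $\|X_t-X_{t_0}\|^2\le K\theta^2M/\pi_0$. In that case $\omega_t\ge c$. Also $Z_t^k=O_k^\top(X_t^k-X^k_{t_0})$ and $M/L_k\le\nu^K$, so

$$\lambda\|Z_t\|^2\le C\lambda(\theta^2M)^K\le C\sigma^2/\nu.$$

For large $n_0$, we conclude that

$$\operatorname{dist}(Z_t,JV_t)^2\ge Q^1_t-\lambda\|Z_t\|^2\ge c\sigma^2.$$

Equation (9) and the count of unstable times finish the proof. ∎

The next lemma transfers this bound to the learner's own iterates. Put $\delta=\kappa a\sigma$ and $\rho=\sqrt{\theta\log(2pT/\beta)}$. Let

$$\mathcal G=\Big\{\max_{t<T}\|\xi_t\|\le\delta\Big\}\cap\Big\{\|X_t^k\|\le\rho\text{ for all }k\text{ and }t<T\Big\}.$$

By (2), the second event fails with probability at most $\beta$.

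**Lemma 4.** *On $\mathcal G$, for all $t<T$, we have $\|y_t\|\le\ell$ and $\theta/2\le\tau_{t+1}-\tau_t\le3\theta/2$. Moreover,*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\Phi(x_t)-\Phi_\infty(X_t)\|\big]\le\beta\kappa\sigma.$$

*Proof.* If $K\ge1$, then $\eta\le1/n$ and $n\ge n_0\Lambda$, so $\rho\le1/2$. Write $\rho_*=\min\{\rho,\ell\}$. Then $\sigma\le\rho_*^K$ and $a\rho_*^K\le\alpha\ell$.

We show by induction, for as long as the bounds defining $\mathcal G$ have held, that

$$\|x_t^k\|\le2\rho,\qquad\|y_t\|\le(2^{K+1}+1)a\rho_*^K\le\ell.\tag{14}$$

Under (14), the terms $H$ have the gradient of $\|z\|^2/2$, and the cutoff has value $1$ and gradient $0$. For a read-out batch $j$,

$$\|\nabla_yR_j\|\le2a(2\rho_*)^K,\qquad\|\nabla_{x^k}R_j\|\le Ca\rho^{K-1}\|y_{\cdot,j}\|,\qquad|\partial_\tau R_j|\le C\alpha,\tag{15}$$

where $y_{\cdot,j}=(y_{b,j})_b$.

By (8), $\|y_{t+1}\|\le(1-\theta)\|y_t\|+\theta(2^{K+1}a\rho_*^K+\delta)$. This preserves the second bound in (14). The difference $x_t^k-X_t^k$ obeys the same damped recursion, with forcing at most $C\alpha^2\rho+\delta\le\rho$. This preserves the first bound. The claim about $\tau$ follows from $C\alpha+\delta\le1/2$.

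The last claim is trivial for $K=0$, so let $K\ge1$. The index $i_t$ is independent of $\mathcal P_t$, and $\frac1n\sum_j\|y_{\cdot,j}\|\le\|y\|/\sqrt\nu$. On the $\mathcal P_t$-measurable event (14), the force on $x^k$ in (15) therefore has conditional mean norm at most $Ca^2\rho^{2K-1}/\sqrt\nu$. Summing the damped recursion gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|x_t^k-X_t^k\|\big]\le\delta+Ca^2\rho^{2K-1}/\sqrt\nu.$$

In this region, $\Phi$ is $C\rho^{K-1}$-Lipschitz. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\Phi(x_t)-\Phi(X_t)\|\big]\le C\alpha\sigma+Ca^2\rho^{3K-2}/\sqrt\nu.$$

We bound the last term in two cases.

- If $K\ge2$, then $a\le\alpha$ and $\rho^{3K-2}\le\rho^{2K}\le C\Lambda^K\theta^K\le C\Lambda^K\sigma$.
- If $K=1$, then $p\ge2$, so $a^2\le\alpha^2\sqrt\ell\le\alpha^2\sqrt{2\theta L_1\nu}$. Also $\rho\le C\sqrt{\theta\Lambda}$.

In both cases, the term is at most $C\alpha^2\Lambda^K\sigma=C\alpha_0^2\sigma$. Add the truncation error $\alpha_0\sigma$, and take $\alpha_0$ small. ∎

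## E PROOF OF THEOREM 2

Probabilities in this proof include the random rotations. Suppose, for a contradiction, that $\mathbb P(\max_t\|\xi_t\|>\delta)\le\beta$. Then $\mathbb P(\mathcal G^c)\le2\beta$.

**What a query reveals.** Say that a query at $(\tau,x,y)$ *touches* $(b,j)$ if it uses read-out batch $j$ and $\tau/\ell-b\in(-1,3)$. A query touches at most four pairs. Its answer depends on the rotations only through the vectors

$$U_{b,j}\Phi(x)\qquad\text{and}\qquad U_{b,j}^\top y_{b,j}$$

of the touched pairs. Add these vectors to the transcript, together with the announced indices and the learner's seed.

Let $V_t^{b,j}$ be the span of $\Phi(x)$ and $U_{b,j}^\top y_{b,j}$ over all queries that touch $(b,j)$ before round $t$. Then

$$\sum_{b,j}\dim V_T^{b,j}\le8T/s.$$

The transcript determines $U=U_{b,j}$ on $V=V_t^{b,j}$. Conditionally on the transcript, the restriction of $U$ to $V^\perp$ is a uniform isometry onto $(UV)^\perp$. This follows by induction on the queries. By invariance of Haar measure, revealing one image or one preimage of a uniform isometry leaves it uniform on the remaining orthogonal complements.

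**A typical round.** Split the first $M\lfloor T/M\rfloor$ rounds into windows. There are at least $T/(2M)$ of them. To a window starting at $t_0$, assign $b=\lfloor\tau_{t_0}/\ell\rfloor$, clipped to $\{0,\dots,T\}$.

On $\mathcal G$, Lemma 4 shows that $\tau$ advances by between $\ell/4$ and $3\ell/4$ in each window. So $\varphi(\tau_t/\ell-b)=1$ throughout the window, and each $b$ is assigned to at most four windows. On $\mathcal G$, the average of $D=\dim V_T^{b,j}$ over windows and $j\in[\nu]$ is therefore at most $64M/(s\nu)$. It follows that the average of $\mathbb E\min\{1,DL_1/M\}$ is at most $66\beta$.

Choose a uniform window and a uniform time $t$ in its second half. The event in Lemma 3 is $\mathcal P_t$-measurable, and $i_t$ is independent of $\mathcal P_t$. So with probability at least $(\pi_0-66C_2\beta)/(4K+2)$, the batch $i_t$ is a read-out batch $j$ and

$$\operatorname{dist}(\Phi_\infty(X_t),V_t^{b,j})\ge2\kappa\sigma.$$

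We discard three further events.

- The event $\mathcal G^c$ has probability at most $2\beta$.
- A query is made in round $t$ with probability at most $4/s\le4\beta$, because $t$ is uniform over at least $T/4$ rounds.
- The event that $\mathcal G$ holds and $\|\Phi(x_t)-\Phi_\infty(X_t)\|\ge\kappa\sigma$ has probability at most $\beta$, by Lemma 4 and Markov's inequality.

Thus, with probability at least $(\pi_0-66C_2\beta)/(4K+2)-7\beta$, round $t$ has a read-out batch $j$, contains no query, and satisfies

$$\|y_t\|\le\ell,\qquad\varphi(\tau_t/\ell-b)=1,\qquad\operatorname{dist}(\Phi(x_t),V_t^{b,j})>\kappa\sigma.\tag{16}$$

This event is determined by the transcript. We choose $\beta$ small enough that its probability exceeds $2\beta$.

**The guess fails.** On the event (16), the $y_{b,j}$ component of $\nabla F_j(w_t)$ equals

$$(y_t)_{b,j}+aU_{b,j}\Phi(x_t).$$

Given the transcript, the guess $m_t$ is fixed. The same component of $\xi_t$ is therefore a fixed vector plus a symmetric random vector, whose norm is

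$$a\operatorname{dist}(\Phi(x_t),V_t^{b,j})>\delta.$$

So $\|\xi_t\|>\delta$ with conditional probability at least $1/2$. Hence $\mathbb P(\max_t\|\xi_t\|>\delta)>\beta$, which is the desired contradiction.

We conclude that

$$\mathbb E\max_{t<T}\|g_t-m_t\|\ge c_0\beta\kappa\,a\sigma.$$

Some fixed choice of the rotations attains at least this average, and (6) gives the theorem. ∎
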